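# Operator monotone functions and the evolutions of continuous Young diagrams that respect free convolution and fix the Plancherel limit shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit shapes of the restriction–induction chain on Young diagrams move by a semigroup that respects free convolution and fixes the Plancherel limit shape. We determine all semigroups of maps of continuous diagrams that have these two properties and are continuous in time. They correspond bijectively to the operator monotone functions $f$ on $(0,\infty)$ with $\int_0^1 f\ge0$, and the restriction–induction flow is $f(x)=x$. No regularity in the initial diagram is assumed. The proof classifies the continuous semigroups of multipliers of free cumulants that preserve centered, compactly supported probabilities. As an application, the averaged free cumulants produced by a stable pausing time belong to no diagram when the initial shape is a rectangle. We also find exactly those subordinators which, used as clocks, give a diagram for every initial shape and every time.

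## 1 Introduction

A *continuous diagram* is a 1-Lipschitz function $\omega$ on $\mathbb R$ that equals $|x|$ for large $|x|$. Let $\mathbb D$ be the set of these functions. By the theorem of Vershik–Kerov [VK77] and Logan–Shepp [LS77], the profile of a Plancherel random Young diagram with $n$ boxes, shrunk by $\sqrt n$, converges in probability to a fixed $\varOmega\in\mathbb D$.

Kerov's transition measure identifies $\mathbb D$ with the set of compactly supported probabilities on $\mathbb R$ of mean zero (see Appendix). We use this identification throughout. A diagram thus has free cumulants $R_k(\omega)$, with $R_1=0$ and $R_2=\frac12\int(\omega(x)-|x|)\,dx$, and $\varOmega$ is the standard semicircle law. A *rectangle* is a diagram whose measure consists of two atoms. Biane [Bi98] showed that free convolution $\boxplus$ of diagrams is the macroscopic form of the outer product of representations of symmetric groups.

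One step of the restriction–induction (Res-Ind) chain removes a box and adds a box according to the branching rule. Hora [Ho15] proved that if the initial ensemble concentrates at $\omega_0$, then at time $tn$ it concentrates at the diagram $\omega_t$ given by

$$
R_2(\omega_t)=R_2(\omega_0),\qquad R_{k+1}(\omega_t)=e^{-kt}R_{k+1}(\omega_0)\quad(k\ge2). \tag{1.1}
$$

In [Ho19] he extended this from exponential pausing times to those of mean one satisfying a Fourier integrability condition. For a one-sided stable pausing time of exponent $\alpha\in(0,1)$, he showed that concentration fails at time $tn^{1/\alpha}$ unless $\omega_0=\varOmega$. The expected free cumulants still converge, and the factor $e^{-kt}$ in (1.1) becomes

$$
\frac{\sin\pi\alpha}{\pi\alpha}\int_0^\infty\frac{e^{-t(k\xi\cos(\pi\alpha/2))^{1/\alpha}}}{\xi^2+2\xi\cos\pi\alpha+1}\,d\xi . \tag{1.2}
$$

In the sequel [Ho25], averaged limit shapes are defined on the proviso that such averages are the free cumulants of a probability.

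This paper asks **which factors can take the place of $e^{-kt}$ and still describe a moving shape.** The question has an intrinsic form. By dilation, (1.1) defines a flow on diagrams of every area, and this flow has the following properties.

**Definition 1.1.** An *evolution* is a family $(\Phi_t)_{t\ge0}$ of maps $\mathbb D\to\mathbb D$ such that

- (E1) $\Phi_t(\omega\boxplus\omega')=\Phi_t\omega\boxplus\Phi_t\omega'$ and $\Phi_t\varOmega=\varOmega$;
- (E2) $\Phi_0=\mathrm{id}$, $\Phi_{t+t'}=\Phi_t\Phi_{t'}$, and $t\mapsto R_k(\Phi_t\omega)$ is continuous for all $k$ and $\omega$.

A function $f:(0,\infty)\to\mathbb R$ is *operator monotone* if $A\le B$ implies $f(A)\le f(B)$ for positive definite matrices of every size. For $f$ integrable on $(0,1)$, set

$$
\varPsi_f(k)=k(k+1)\int_0^1f(x)\,x^{k-1}dx,\qquad k\ge1 .
$$

**Theorem 1.2.** *The formula*

$$
R_2(\Phi_t\omega)=R_2(\omega),\qquad R_{k+1}(\Phi_t\omega)=e^{-t\varPsi_f(k)}R_{k+1}(\omega)\quad(k\ge2) \tag{1.3}
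$$

*is a bijection between the evolutions and the operator monotone functions $f$ on $(0,\infty)$ with $\int_0^1f\ge0$. The rates of every evolution satisfy*

$$
\tfrac{k+1}{3}\,\varPsi_f(2)\le\varPsi_f(k)\le(k-1)\,\varPsi_f(2),\qquad k\ge2. \tag{1.4}
$$

The function $f(x)=x$ gives (1.1). The two bounds in (1.4) are attained by $f=1$, the free Ornstein–Uhlenbeck flow, and by $f(x)=2x-1$, the flow of normalized free convolution powers. Taking $f(x)=x^p$ with $p\ge0$, we see that the rates $k(k+1)/(k+p)$ define an evolution exactly when $p\le1$. By (1.4), every evolution other than the identity drives each diagram with $R_2=1$ to $\varOmega$ in the sense of moments.

Theorem 1.2 rests on the next result, in which the area may change. Call a real sequence $(\epsilon_k)_{k\ge1}$ *realizable* if $\epsilon_k=R_{k+1}(\omega)$ for some $\omega\in\mathbb D$ and all $k$.

**Theorem 1.3.** *For a real sequence $(\ell_k)_{k\ge1}$ the following are equivalent.*

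- *(a) $(e^{t\ell_k}R_{k+1}(\omega))_{k\ge1}$ is realizable for every $t\ge0$ and every $\omega\in\mathbb D$.*
- *(b) The same holds for every $t\ge0$ and every rectangle $\omega$.*
- *(c) $\ell_k=r\delta_{k1}-\varPsi_f(k)$, where $r\ge0$ and $f$ is operator monotone on $(0,\infty)$ and integrable on $(0,1)$.*

*The pair $(r,f)$ is unique.*

Three solutions of (a) are classical. Dilation gives $\ell_k=\pm(k+1)$, and adding a semicircular element gives $\ell_k=\delta_{k1}$. The fractional free convolution powers of Bercovici–Voiculescu [BV95] and Nica–Speicher [NS96] give $\ell_k=1$. Together these produce exactly the case of affine $f$. We have not found the remaining solutions, or a classification, in the literature.

Operator-valued convolution powers [ABFN13, Sh13] apply the same map to cumulants of all orders. Subordination distributions give further endomorphisms of $\boxplus$ [Ni09, AH16], but the nontrivial ones move $\varOmega$. For operations on freely infinitely divisible laws, where positivity is a linear condition on cumulants, see [Fr17]. The equivalence of (a) and (b) parallels the Pólya–Schur test for multipliers of real-rooted polynomials [PS14]. Links between that polynomial theory and free probability are the subject of [CJ26].

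We now return to pausing times. If (1.1) is stopped at a random time $S\ge0$, the expected free cumulants are

$$
\bar R_2=R_2(\omega_0),\qquad \bar R_{k+1}=\mathbb E[e^{-kS}]\,R_{k+1}(\omega_0)\quad(k\ge2). \tag{1.5}
$$

**Theorem 1.4.**

*(i) Suppose that $\mathrm{Prob}(S=0)=0$ and $\mathrm{Prob}(S<\delta)>0$ for every $\delta>0$. If $\omega_0$ is a rectangle, then (1.5) is not realizable. This applies to the factors (1.2), for every $\alpha\in(0,1)$ and $t>0$.*

*(ii) Let $(S_t)$ be a subordinator with drift $d$ and Lévy measure $\Pi$. Then (1.5) with $S=S_t$ is realizable for all $t\ge0$ and all $\omega_0\in\mathbb D$ if and only if*

$$
f(x)=d\cdot x+\int_0^\infty\bigl(\min\{1,xe^h\}-x\bigr)\,\Pi(dh),\qquad 0<x<1, \tag{1.6}
$$

*extends to an operator monotone function on $(0,\infty)$.*

For example, let the clock make exponential jumps of mean $1/p$ at rate one. Then $f(x)=d\cdot x+(x^p-x)/(1-p)$, read as a limit for $p=1$. The condition in (ii) becomes $p<1$ and $d\ge1/(1-p)$.

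Section 2 derives the theorems from four propositions, which are proved in Section 3. The standard facts we use are stated in the Appendix as (A1)–(A4).

## 2 Proofs of Theorems

For $\mu\in\mathbb D$ write

$$
G_\mu(u)=\int\frac{\mu(dx)}{u-x},\qquad F_\mu=\frac1{G_\mu},\qquad \phi_\mu(z)=\sum_{k\ge1}R_{k+1}(\mu)z^{-k}.
$$

Near infinity, $z\mapsto z+\phi_\mu(z)$ is the inverse of $F_\mu$. We also write $G_\xi$ for the Cauchy transform of any finite measure $\xi$.

For $y\ge0$ set

$$
f_y(x)=\frac{x-1}{(1+y)(1+yx)},\qquad \ell^{(y)}_k=-\varPsi_{f_y}(k).
$$

Substituting $x=1/b$ and integrating by parts once and twice gives

$$
\ell_k^{(y)}=\frac1{1+y}-yk\int_1^\infty\frac{b^{-k-1}\,db}{(b+y)^2}
=\frac1{(1+y)^2}+\int_1^\infty\frac{2y\,b^{-k}\,db}{(b+y)^3}. \tag{2.1}
$$

Thus $\ell^{(y)}_k$ is positive, nonincreasing and convex in $k$. Let $f$ be operator monotone and integrable on $(0,1)$. In Loewner's representation (A4), all terms of $f-f(1)$ are nonpositive on $(0,1)$. Hence the nonintegrable term $1-1/x$ is absent, and Tonelli's theorem gives

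$$
\varPsi_f(k)=f(1)(k+1)-\int_{[0,\infty)}\ell_k^{(y)}\,m(dy). \tag{2.2}
$$

Every rectangle is a dilate of one of the measures $\mu_\vartheta$, $0<\vartheta<\pi$, defined by

$$
F_{\mu_\vartheta}(u)=u-\frac{s}{u-\cos\vartheta},\qquad s=\tfrac14\sin^2\vartheta=R_2(\mu_\vartheta). \tag{2.3}
$$

As $\vartheta\to0$ we have $\phi_{\mu_\vartheta}(z)/s\to1/(z-1)$ near infinity, so $R_{k+1}(\mu_\vartheta)/s\to1$. The square $\mu_{\pi/2}$ has vanishing odd cumulants, and $R_{2j+2}(\mu_{\pi/2})=(-1)^j4^{-j-1}\mathrm{Cat}_j$ with $\mathrm{Cat}_j$ the Catalan number.

**Proposition 2.1.** *Let $\Phi:\mathbb D\to\mathbb D$ be any map satisfying (E1). There are real numbers $c_k$, with $c_1=1$, such that $R_{k+1}(\Phi\omega)=c_kR_{k+1}(\omega)$ for all $\omega$ and all $k\ge1$.*

**Proposition 2.2.** *Let $r\ge0$, and let $m$ be a positive measure on $[0,\infty)$ with $\int\ell_1^{(y)}m(dy)<\infty$. Then $\ell_k=r\delta_{k1}+\int\ell_k^{(y)}m(dy)$ satisfies (a).*

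**Proposition 2.3.** *Let $\nu$ be a positive measure on $[0,1]$ of mass less than $2$, with $1\in\operatorname{supp}\nu$ and $\nu(\{1\})=0$. Put $c_k=\int a^{k-1}\nu(da)$. Then $(c_kR_{k+1}(\omega))_{k\ge1}$ is realizable for no rectangle $\omega$.*

**Proposition 2.4.** *Let $\nu$ be a finite signed measure on $[-1,1]$ that is nonnegative on $[-1,1)$. Suppose that $\ell_k=\int a^{k-1}\nu(da)$ satisfies (b). Then $\nu([-1,0))=0$, and*

$$
f(x)=-\int_{(0,1]}\frac{(a-x)_+}{a^2}\,\nu(da),\qquad0<x<1, \tag{2.4}
$$

*extends to an operator monotone function on $(0,\infty)$.*

### 2.1 Proof of Theorem 1.3

Adding a real multiple of $k+1$ to $\ell_k$ affects none of the three conditions. It amounts to a dilation in (a) and (b), and to adding a constant to $f$ in (c). Hence (c) implies (a), by (2.2) and Proposition 2.2. Clearly (a) implies (b). The numbers $\varPsi_f(k)$, $k\ge2$, determine all moments of $xf(x)$ on $(0,1)$. Since $f$ is analytic, they determine $f$, and uniqueness follows.

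Assume (b). The diagram with cumulants $e^{t\ell_k}R_{k+1}(\mu_\vartheta)$ has $(k+1)$st moment $s\,e^{t\ell_k}+o(s)$ as $\vartheta\to0$. Multiplying this measure by $x^2/s$ shows that $(e^{t\ell_k})_{k\ge1}$ is a limit of moment sequences. By Hamburger's theorem,

$$
e^{t\ell_k}=\int a^{k-1}\nu_t(da),\qquad k\ge1,
$$

for a positive measure $\nu_t$.

Condition (b) for the square, together with (A2), shows that $e^{t\ell_k}$ grows at most exponentially along odd $k$. So $\nu_t$ has compact support, and this support is not $\{0\}$ because $e^{t\ell_3}>0$. Therefore $\ell_k/k$ has a finite limit $\beta$ along odd $k$, and the largest modulus of a point of $\operatorname{supp}\nu_t$ is $e^{t\beta}$. After subtracting $\beta(k+1)$ from $\ell_k$, we may assume that $\beta=0$.

For small $t>0$ the mass $e^{t\ell_1}$ of $\nu_t$ is less than $2$. For the square only odd $k$ matter, so Proposition 2.3 can be applied to the image of $\nu_t$ under $a\mapsto|a|$. It gives

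$$
\lim_{k\text{ odd}}e^{t\ell_k}=\nu_t(\{1\})+\nu_t(\{-1\})>0 .
$$

Hence $\ell_k$ has a finite limit $\ell'$ along odd $k$. Moreover,

$$
4\nu_t(\{-1\})\le\int(1-a)^2\nu_t(da)=e^{t\ell_1}-2e^{t\ell_2}+e^{t\ell_3}=O(t)\qquad(t\to0).
$$

It follows that $\nu_t(\{1\})=e^{t\ell'}-O(t)=1+O(t)$. The total mass is also $1+O(t)$, so the measures $(\nu_t-\delta_1)/t$ are bounded in total variation as $t\to0$.

A weak limit point $\nu$ of these measures is nonnegative on $[-1,1)$ and satisfies $\int a^{k-1}\nu(da)=\ell_k$. Proposition 2.4 applies to it. The function (2.4) is integrable, and Fubini's theorem gives

$$
\varPsi_f(k)=-\int_{(0,1]}a^{k-1}\nu(da).
$$

This is (c) with $r=\nu(\{0\})$. ∎

### 2.2 Proof of Theorem 1.2

Let $(\Phi_t)$ be an evolution. By Proposition 2.1, $\Phi_t$ multiplies $R_{k+1}$ by a number $c_k(t)$, with $c_1(t)=1$. Apply (E2) to a centered free Poisson law, whose cumulants of order at least two are all nonzero. We get $c_k(t)=e^{t\ell_k}$ with $\ell_1=0$. Theorem 1.3 now gives (1.3) with a unique $f$, and $2\int_0^1f=\varPsi_f(1)=r\ge0$.

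Conversely, given $f$, Theorem 1.3 with $r=\varPsi_f(1)$ shows that (1.3) defines maps of $\mathbb D$. They plainly satisfy (E1) and (E2).

The number $\varPsi_f(k)/(k+1)$ is the mean of $f$ at the maximum of $k$ independent uniform variables on $(0,1)$. It is therefore nondecreasing in $k$, which gives the lower bound in (1.4). By (2.1) and (2.2), $\varPsi_f$ is concave in $k\ge1$. Since $\varPsi_f(1)\ge0$, the upper bound follows. ∎

### 2.3 Proof of Theorem 1.4

For (i), apply Proposition 2.3 to the probability

$$
\nu=\mathbb E\bigl[e^{-S}\delta_{e^{-S}}\bigr]+\bigl(1-\mathbb E[e^{-S}]\bigr)\delta_0 .
$$

The integral (1.2) is the classical representation of the Mittag-Leffler value $E_\alpha(-kt^\alpha\cos(\pi\alpha/2))$; see [GKMR14]. By Pollard's theorem [Po48], $x\mapsto E_\alpha(-x)$ is the Laplace transform of a probability on $[0,\infty)$. So (1.2) has the form $\mathbb E[e^{-kS}]$. It tends to $0$ as $k\to\infty$, so $\mathrm{Prob}(S=0)=0$. The part $\xi<1/k$ of the integral is at least a positive constant times $1/k$, so $\mathrm{Prob}(S<\delta)>0$ for all $\delta>0$.

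For (ii), direct integration gives

$$
k(k+1)\int_0^1\bigl(\min\{1,xe^h\}-x\bigr)x^{k-1}dx=1-e^{-kh}.
$$

By Tonelli's theorem, the nonnegative continuous function (1.6) is integrable and satisfies $\mathbb E[e^{-kS_t}]=e^{-t\varPsi_f(k)}$. If it extends to an operator monotone function, Theorem 1.2 gives realizability. Conversely, if (1.5) is always realizable, it defines an evolution. The operator monotone function of this evolution has the same $\varPsi(k)$, $k\ge2$, as (1.6), so the two functions agree on $(0,1)$. ∎

## 3 Technical details

Given $\mu\in\mathbb D$ and a real sequence $\ell$, let $\mu_t$ be the unital linear functional on polynomials with free cumulants $R_1=0$ and $R_{k+1}=e^{t\ell_k}R_{k+1}(\mu)$. Let $\dot\mu$ be its derivative at $t=0$. Define the formal series

$$
\Lambda(z)=\sum_{k\ge1}\ell_kR_{k+1}(\mu)z^{-k},\qquad \Xi(u)=\Lambda(F_\mu(u)).
$$

We write $[u^{-1}]$ for the coefficient of $u^{-1}$ in an expansion at infinity.

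**Lemma 3.1.** *For every polynomial $p$ we have $\dot\mu(p)=-[u^{-1}]\,(p\,G_\mu'\,\Xi)$.*

*Proof.* Differentiate $F_{\mu_t}+\phi_{\mu_t}(F_{\mu_t})=u$ in $t$ and in $u$. At $t=0$ this gives $\dot F=-F'\Xi$, and hence $\dot G=-G'\Xi$. Now use $\mu_t(p)=[u^{-1}](pG_{\mu_t})$. ∎

Next we describe $\Lambda$ for the rectangle $\mu_\vartheta$. With $v=u-\cos\vartheta$, the equation $z=F(u)$ reads

$$
z=\cos\vartheta+v-\frac sv,\qquad\text{so}\qquad \operatorname{Im}z=\Bigl(1+\frac s{|v|^2}\Bigr)\operatorname{Im}v. \tag{3.1}
$$

For $z$ in the upper half-plane $\mathbb C^+$, both roots $v$ lie in $\mathbb C^+$, and their product is $-s$. All square roots below are principal. Put

$$
\Delta(z)=z\Bigl(1-\frac{e^{i\vartheta}}z\Bigr)^{1/2}\Bigl(1-\frac{e^{-i\vartheta}}z\Bigr)^{1/2},\qquad v(z)=\frac{z-\cos\vartheta+\Delta(z)}2 .
$$

Then $\phi(z)=s/v(z)=\frac12(\Delta(z)-z+\cos\vartheta)$. These functions are holomorphic off the two segments $[0,e^{\pm i\vartheta}]$. At $z=\tau e^{i\vartheta}$ with $0<\tau<1$, the limit of $\Delta$ from the side $\arg z>\vartheta$ is

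$$
D_\vartheta(\tau)=ie^{i\vartheta}(1-\tau)^{1/2}(\tau-e^{-2i\vartheta})^{1/2},
$$

and the limit from the other side is $-D_\vartheta(\tau)$. A *jump* will mean the first limit minus the second. For $\vartheta<\pi/2$, the same formula defines $D_\vartheta$ holomorphically on $\mathbb C^+$ and continuously on $\mathbb C^+\cup(0,1]$. Uniformly on bounded parts of this set,

$$
D_\vartheta(\tau)\longrightarrow\tau-1\qquad(\vartheta\to0). \tag{3.2}
$$

**Lemma 3.2.** *Let $\mu=\mu_\vartheta$ and $\ell_k=\int a^{k-1}\nu(da)$, with $\nu$ a finite signed measure on $[-1,1]$. Then*

$$
\Lambda(z)=\int a^{-1}\phi(z/a)\,\nu(da), \tag{3.3}
$$

*where the integrand is $s/z$ at $a=0$. This function is bounded on $|z|\ge1$ and holomorphic off the two diameters of the unit disc through $e^{\pm i\vartheta}$. Let $0<\tau<1$. If $\vartheta\ne\pi/2$, or if $\nu$ is carried by $[0,1]$, the jump of $\Lambda$ at $\tau e^{i\vartheta}$ is*

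$$
\int_{(\tau,1]}a^{-1}D_\vartheta(\tau/a)\,\nu(da). \tag{3.4}
$$

*If $\vartheta\ne\pi/2$, its two limits at $-\tau e^{-i\vartheta}$ differ, up to sign, by $\int_{[-1,-\tau)}|a|^{-1}\overline{D_\vartheta(\tau/|a|)}\,\nu(da)$.*

*Proof.* The integrand in (3.3) is $z^{-1}g(a/z)$, where $g(w)=\phi(1/w)/w=\sum_kR_{k+1}w^{k-1}$. The function $g$ is holomorphic off the rays $e^{\pm i\vartheta}[1,\infty)$ and bounded on bounded sets. The jump of $\phi$ at $\tau e^{i\vartheta}$ is $D_\vartheta(\tau)$, and $\phi(\bar z)=\overline{\phi(z)}$. All assertions follow by termwise integration and dominated convergence. ∎

### 3.1 Proof of Proposition 2.1

Let $\mathcal E$ be the vector space of real sequences $(\epsilon_k)_{k\ge1}$ of at most exponential growth, with unit vectors $e_k$. Embed $\mathbb D$ in $\mathcal E$ by $\epsilon_k=R_{k+1}$. Then $\boxplus$ becomes addition, and $\sigma^2e_1$ is the semicircle law on $[-2\sigma,2\sigma]$. For $\sigma>0$ put

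$$
N_\sigma(\epsilon)=\sum_{k\ge1}k\,2^k\sigma^{-k-1}|\epsilon_k| .
$$

The next lemma is a form of the perturbation result of Bercovici and Voiculescu [BV95].

**Lemma 3.3.** *If $N_\sigma(\epsilon)\le1$, then $\sigma^2e_1+\epsilon\in\mathbb D$.*

*Proof.* By dilation, take $\sigma=1$. Let $K(w)=w^{-1}+w+p(w)$ with $p(w)=\sum_k\epsilon_kw^k$. On $|w|\le2$ we have $|p'|\le\frac12$, so $|\operatorname{Im}p(w)|\le\frac12|\operatorname{Im}w|$. Hence $\operatorname{Im}K\le0$ on the boundary of the half-disc $\{|w|<2,\ \operatorname{Im}w<0\}$, away from the pole at $0$.

Apply the argument principle with a small indentation at $0$. It shows that $K$ takes each value $u\in\mathbb C^+$ exactly once in the half-disc. The inverse function has negative imaginary part, and for large $|u|$ it agrees with the local inverse of $K$ at $0$. By (A3) it is the Cauchy transform of a compactly supported probability, which has the required cumulants. ∎

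For each $\epsilon\in\mathcal E$ we have $N_\sigma(\epsilon)\to0$ as $\sigma\to\infty$. So $\mathcal E=\mathbb D-\mathbb D$, and $\Phi$ extends to an additive map $T:\mathcal E\to\mathcal E$. This map is $\mathbb Q$-linear and fixes $e_1$.

Let $\sigma$ be rational and $N_\sigma(\epsilon)\le1$. Then $\sigma^2e_1\pm T\epsilon$ both belong to $\mathbb D$, and their free convolution is $2\sigma^2e_1$. By (A2) they are supported in $[-3\sigma,3\sigma]$, so $|(T\epsilon)_k|\le C_k\sigma^{k+1}$ with $C_k$ depending only on $k$. Rational scaling of $\epsilon$ now gives

$$
|(T\epsilon)_k|\le C_k\sum_{j\ge1}j\,2^j\sigma^{k-j}|\epsilon_j|\qquad(\epsilon\in\mathcal E,\ \sigma\in\mathbb Q_{>0}).
$$

In particular $x\mapsto(T(x\epsilon))_k$ is continuous, so $T$ is $\mathbb R$-linear. If $\epsilon_1=\dots=\epsilon_k=0$, letting $\sigma\to\infty$ gives $(T\epsilon)_k=0$. If $j<k$, letting $\sigma\to0$ gives $(Te_j)_k=0$. Therefore $(T\epsilon)_k=(Te_k)_k\,\epsilon_k$. ∎

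### 3.2 Proof of Proposition 2.2

We first reduce (a) to an infinitesimal condition, in the manner of Nagumo's invariance theorem [Na42].

**Lemma 3.4.** *Let $\ell$ be bounded. Suppose that $\dot\mu(P^2)\ge0$ whenever $\mu\in\mathbb D$ has finite support and $P(u)=\prod_{x\in\operatorname{supp}\mu}(u-x)$. Then (a) holds.*

*Proof.* Fix $N$, and regard $M=(M_2,\dots,M_{2N})$ as a functional on polynomials of degree at most $2N$, with $M_0=1$ and $M_1=0$. By the moment–cumulant formula, the equations $\dot R_{k+1}=\ell_kR_{k+1}$ form a polynomial system $\dot M=X(M)$. Its component $X_j$ involves only $M_2,\dots,M_j$.

Let $\mathcal H$ be the open set on which $M(p^2)>0$ for all real $p\ne0$ of degree at most $N$. It contains the moment vector $M^*$ of $\varOmega$, and its closure is given by the weak inequalities. We claim that, for $\delta>0$, no solution of

$$
\dot M=X(M)+\delta(M^*-M) \tag{3.5}
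$$

leaves $\mathcal H$.

Suppose that one does. At the first exit time, choose a monic $P$ of least degree $j\le N$ with $M(P^2)=0$. Then $j\ge1$, and $M$ is positive definite on polynomials of degree less than $j$. By the Cauchy–Schwarz inequality, $P$ is the $j$th orthogonal polynomial. Gauss quadrature gives a probability $\mu\in\mathbb D$, supported on the $j$ simple real zeros of $P$, whose moments agree with $M$ up to order $2j-1$. They also agree at order $2j$, since $\mu(P^2)=0=M(P^2)$. So at the exit time

$$
\frac d{dt}M(P^2)=\dot\mu(P^2)+\delta M^*(P^2)>0 .
$$

This is impossible, because $M(P^2)$ is positive before that time and zero at it. The claim follows.

The unperturbed system has global solutions. Let $\delta\to0$ and approximate the initial point from $\mathcal H$. Continuous dependence shows that the unperturbed flow preserves $\overline{\mathcal H}$. As $N$ is arbitrary, $\mu_t$ is given by a probability for every $\mu\in\mathbb D$. Its cumulants grow at most exponentially, so its support is compact. ∎

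**Lemma 3.5.** *Let $\mu\in\mathbb D$, $y\ge0$ and $\ell=\ell^{(y)}$. Then $\Xi=G_\xi$ for a compactly supported positive measure $\xi$.*

*Proof.* Write $F=F_\mu$ and $\phi=\phi_\mu$. For $y=0$ we have $\Xi=u-F(u)$, and (A3) applies. This also shows that $\operatorname{Im}F(w)\ge\operatorname{Im}w$ and $|F(w)-w|\le R_2(\mu)/\operatorname{Im}w$ on $\mathbb C^+$.

Let $y>0$. For large $z$ on the positive imaginary axis, (2.1) gives

$$
\Lambda(z)=\frac{\phi(z)}{1+y}+yz^2\int_z^{i\infty}\frac{\phi'(\zeta)\,d\zeta}{(\zeta+yz)^2}.
$$

Put $z=F(u)$ and $\zeta=F(w)$, so that $\phi(z)=u-z$ and $\phi'(\zeta)\,d\zeta=dw-d\zeta$. We obtain

$$
\Xi(u)=\frac u{1+y}-H(u,F(u)),\qquad
H(u,z)=z-yz^2\int_u^{u+i\infty}\frac{dw}{(F(w)+yz)^2}. \tag{3.6}
$$

The function $H$ is holomorphic on $\mathbb C^+\times\mathbb C^+$ and continuous up to real $z$. So (3.6) continues $\Xi$ to $\mathbb C^+$. By (A3), it suffices to prove that $\operatorname{Im}H\ge0$. We fix $u$ and treat $z$ as an independent variable, in the spirit of Epstein's method [Ep73].

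For real $z$, (A3) shows that $1/(F(w)+yz)$ is the Cauchy transform of a probability $\mu'$. The integral in (3.6) then equals

$$
\iint\!\int_0^1\frac{d\theta}{u-\theta x-(1-\theta)x'}\,\mu'(dx)\,\mu'(dx'),
$$

which has negative imaginary part. Hence $\operatorname{Im}H(u,z)\ge0$ for real $z$.

On the path $w=u+i\tau$, the difference $F(w)-w$ is bounded, and $|i\tau+yz|^2\ge\tau^2+y^2|z|^2$ when $\operatorname{Im}z\ge0$. So the integral is $(u+yz)^{-1}+O(|z|^{-2})$ as $z\to\infty$ in the closed half-plane. Thus $H(u,z)=uz/(u+yz)+O(1)$ is bounded in $z$. The maximum principle gives $\operatorname{Im}H\ge0$. ∎

The conclusion of Lemma 3.5 also holds for $\ell_k=\delta_{k1}$, where $\Xi=R_2(\mu)G_\mu$. Let $\mu$ and $P$ be as in Lemma 3.4. Then $-P^2G_\mu'$ is a polynomial that is nonnegative on $\mathbb R$. Whenever $\Xi=G_\xi$ with $\xi\ge0$, Lemma 3.1 gives

$$
\dot\mu(P^2)=\int(-P^2G_\mu')\,d\xi\ge0 .
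$$

The left side is a linear function of finitely many $\ell_k$. So the inequality passes to the sequence in Proposition 2.2, which is bounded by (2.1). Lemma 3.4 completes the proof. ∎

### 3.3 Proof of Proposition 2.3

By dilation, take $\omega=\mu_\vartheta$. Suppose that the function $\Lambda$ of (3.3) equals $\phi_\mu$ for some $\mu\in\mathbb D$. Put $U(z)=z+\Lambda(z)$.

By (3.1), $|v|^2=s$ forces $|z|\le1$. So $|v(z)|^2\ge s$ on $|z|\ge1$. Using (3.1) again, we get $|\phi(z)|\le2s/\operatorname{Im}z$ for such $z$ in $\mathbb C^+$. On the ray $z=be^{i\vartheta}$, $b\ge1$, the integrand of (3.3) therefore has modulus at most $\frac12\sin\vartheta$. Since $\nu$ has mass less than $2$, the function $U$ maps this closed ray into $\mathbb C^+$. By analytic continuation from large $b$,

$$
F_\mu(U(be^{i\vartheta}))=be^{i\vartheta},\qquad b\ge1. \tag{3.7}
$$

The function $g$ in the proof of Lemma 3.2 is $\frac12$-Hölder on the closed unit disc and holomorphic inside it. So between $e^{i\vartheta}$ and $be^{i\vartheta}$, the integrand of (3.3) changes by $O(\sqrt{b-1})$ uniformly in $a$, and by $O(b-1)$ for each $a<1$. Since $\nu(\{1\})=0$, dominated convergence gives

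$$
U(be^{i\vartheta})-U(e^{i\vartheta})=o(\sqrt{b-1})\qquad(b\downarrow1).
$$

If $F_\mu'$ vanished at $U(e^{i\vartheta})$, then (3.7) would give $b-1=o(b-1)$. Hence $F_\mu$ is locally invertible there, and $U$ extends holomorphically to a disc around $e^{i\vartheta}$. So the jump (3.4) vanishes for $\tau$ close to $1$. This jump equals

$$
ie^{i\vartheta}\int_{(\tau,1]}a^{-1}(1-\tau/a)^{1/2}\,(\tau/a-e^{-2i\vartheta})^{1/2}\,\nu(da).
$$

For $\tau$ close to $1$, the last square root is uniformly close to $(1-e^{-2i\vartheta})^{1/2}\ne0$. The other factors of the integrand are positive, and $\nu((\tau,1])>0$. So the jump is not zero, a contradiction. ∎

### 3.4 Proof of Proposition 2.4

For a rectangle, positivity forces $\Lambda$ to continue to the second sheet of (3.1). We shall find $f$ on that sheet as the rectangle becomes thin.

**Step 1: $\Lambda$ is a Cauchy transform in $v$.** Let $\mu=\mu_\vartheta$ and $P(u)=u(u-\cos\vartheta)-s$. Then $P$ vanishes on the support of $\mu$, and $-P^2G_\mu'=v^2+s$. For each real polynomial $q$, the quantity $\mu_t(P^2q^2)$ is nonnegative by (b) and vanishes at $t=0$. Regard $q$ and $\Xi$ as functions of $v$. Lemma 3.1 gives

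$$
[v^{-1}]\ q^2\,(v^2+s)\,\Xi\ \ge0 .
$$

The series $\Xi$ converges near infinity. By Hamburger's theorem, the part of $(v^2+s)\Xi$ with negative powers of $v$ is $G_\eta(v)$ for a compactly supported positive measure $\eta$. Put $\xi(dx)=\eta(dx)/(x^2+s)$. Then

$$
\Lambda(z)=G_\xi(v(z))+\frac{\beta_1v(z)+\beta_0}{v(z)^2+s}
$$

with real $\beta_0,\beta_1$, first near infinity and then for all $z\in\mathbb C^+$ with $|z|>1$. As $z\to e^{i\vartheta}$, we have $v(z)\to i\sqrt s$ while $\Lambda$ stays bounded. Hence $\beta_0=\beta_1=0$. By continuation,

$$
\Lambda(z)=G_\xi(v(z)) \tag{3.8}
$$

on $\mathbb C^+$ with the radii to $e^{i\vartheta}$ and $-e^{-i\vartheta}$ removed. The measure $\xi$ depends on $\vartheta$, and comparison at infinity shows that its mass is $\ell_1s$.

**Step 2: $\nu$ is carried by $[0,1]$.** For $\vartheta<\pi/2$, the right side of (3.8) is holomorphic across the radius to $-e^{-i\vartheta}$. So the last integral in Lemma 3.2 vanishes. Letting $\vartheta\to0$ and using (3.2), we get

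$$
\int_{[-1,0)}(|a|-\tau)_+\,a^{-2}\,\nu(da)=0,\qquad0<\tau<1.
$$

Thus $\nu([-1,0))=0$. Comparing jumps in (3.8) across the other radius now gives, for every $\vartheta$ and $0<\tau<1$,

$$
G_\xi(v_+)-G_\xi(v_-)=\int_{(\tau,1]}a^{-1}D_\vartheta(\tau/a)\,\nu(da),
\qquad v_\pm=\frac{\tau e^{i\vartheta}-\cos\vartheta\pm D_\vartheta(\tau)}2 . \tag{3.9}
$$

**Step 3: the square gives analyticity.** Take $\vartheta=\pi/2$. Then $v_+-v_-=D_{\pi/2}(\tau)=-(1-\tau^2)^{1/2}$, and

$$
\frac{G_\xi(v_+)-G_\xi(v_-)}{v_+-v_-}=\int\frac{\xi(dx)}{s+i\tau x-x^2}.
$$

The right side is holomorphic in $\operatorname{Re}\tau>0$. Write it as $A(\tau^2)$, with $A$ holomorphic on $\mathbb C\setminus(-\infty,0]$. Then (3.9) becomes the Abel equation

$$
\int_{(0,1]}(a^2-p)_+^{1/2}\,a^{-2}\,\nu(da)=(1-p)^{1/2}A(p),\qquad0<p<1 .
$$

For $0<q<1$, multiply by $(p-q)^{-1/2}$ and integrate over $q<p<1$:

$$
\frac\pi2\int_{(0,1]}(a^2-q)_+\,a^{-2}\,\nu(da)
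=(1-q)\int_0^1\Bigl(\frac{1-\theta}\theta\Bigr)^{1/2}A\bigl(q+\theta(1-q)\bigr)\,d\theta .
$$

The right side is holomorphic in $q\in\mathbb C\setminus(-\infty,0]$. Differentiating twice in the sense of distributions shows that $\nu$ has a density $n(a)$ on $(0,1)$, and that $n$ extends holomorphically to $\operatorname{Re}a>0$. So (2.4) extends to that half-plane as

$$
f(\tau)=\nu(\{1\})(\tau-1)+\int_\tau^1\frac{\tau-a}{a^2}\,n(a)\,da . \tag{3.10}
$$

This function is real on $(0,1)$, and hence on $(0,\infty)$.

**Step 4: thin rectangles give the sign.** Let $Q$ be the open first quadrant, and let $\vartheta<\pi/2$. For $\tau\in Q$, the numbers $v_\pm$ in (3.9) are the two roots of (3.1) at $z=\tau e^{i\vartheta}\in\mathbb C^+$, so they lie in $\mathbb C^+$. If $a$ lies on the segment from $\tau$ to $1$, then $\tau/a\in\mathbb C^+\cup\{1\}$. Both sides of

$$
G_\xi(v_+)-G_\xi(-s/v_+)=\nu(\{1\})D_\vartheta(\tau)+\int_\tau^1a^{-1}D_\vartheta(\tau/a)\,n(a)\,da \tag{3.11}
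$$

are therefore holomorphic on $Q$ and continuous up to $(0,1)$. They agree on $(0,1)$ by (3.9), so they agree on $Q$.

Fix $\tau\in Q$ and let $\vartheta\to0$. By (3.2) and (3.10), the right side of (3.11) tends to $f(\tau)$. Also $v_+\to\tau-1\in\mathbb C^+$, so

$$
|G_\xi(v_+)|\le\frac{\ell_1s}{\operatorname{Im}v_+}\longrightarrow0 .
$$

The functions $E_\vartheta(w)=-G_\xi(-s/w)$ are holomorphic on $\mathbb C^+$ and satisfy

$$
\operatorname{Im}E_\vartheta\ge0,\qquad|E_\vartheta(w)|\le\frac{\ell_1|w|^2}{\operatorname{Im}w}.
$$

By Montel's theorem they converge locally uniformly, along a subsequence, to a holomorphic function $E$ with $\operatorname{Im}E\ge0$. Then (3.11) gives $f(\tau)=E(\tau-1)$ on $Q$.

Thus $f$ is real-analytic on $(0,\infty)$ and continues to all of $\mathbb C^+$ with nonnegative imaginary part. By (A4) it is operator monotone. ∎

## Remark

Let $\Xi_y$ denote the function (3.6) for the diagram $\Phi_t\omega$, and let $G(t,u)$ be the Cauchy transform of that diagram. The proof of Lemma 3.1 and (2.2) give, as an identity of series at $u=\infty$,

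$$
\frac{\partial G}{\partial t}=f(1)\frac{\partial(uG)}{\partial u}-\Bigl(\varPsi_f(1)R_2(\omega)\,G+\int\Xi_y\,m(dy)\Bigr)\frac{\partial G}{\partial u}.
$$

For $f(x)=x$ and $R_2=1$ we have $m=\delta_0$ and $\Xi_0=u-1/G$. This recovers the equation $\partial_tG=G-G\,\partial_uG+G^{-1}\partial_uG$ of [Ho15]. The terms with $y>0$ are nonlocal in $u$.

Two questions are not settled here. Proposition 2.1 shows that a single map satisfying (E1) is a multiplier, but we have classified only the semigroups of such maps. Also, we have not constructed a Plancherel-reversible chain on Young diagrams that concentrates on the evolution of a non-affine $f$.

## Appendix

**(A1) Transition measure** [Ke03]. The formula

$$
G_\mu(u)=\frac1u\exp\int\frac{1}{x-u}\Bigl(\frac{\omega(x)-|x|}2\Bigr)'dx
$$

defines a bijection $\omega\leftrightarrow\mu$ between continuous diagrams and compactly supported probabilities of mean zero.

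**(A2) Free cumulants** [NS06]. The $k$th moment is the sum of $\prod_{B\in\pi}R_{|B|}$ over noncrossing partitions $\pi$ of $k$ points. Cumulants add under $\boxplus$, and dilation by $a$ multiplies $R_k$ by $a^k$. If $\mu$ is supported in $[-L,L]$, then $|R_k(\mu)|\le(16L)^k$. Conversely, a probability with exponentially bounded cumulants has compact support.

If $\mu,\mu'\in\mathbb D$ and $\mu\boxplus\mu'$ is supported in $[-L,L]$, then so is $\mu$. Indeed, for free centered $X$ and $Y$, the conditional expectation of $X+Y$ given $X$ is $X$.

**(A3) Nevanlinna's theorem.** Let $h$ be holomorphic on $\mathbb C^+$ and equal, for large $|u|$, to a convergent series $\sum_{j\ge1}h_ju^{-j}$ with real coefficients. Suppose that $\operatorname{Im}(cu-h(u))\ge0$ on $\mathbb C^+$ for some $c\ge0$. Then $h=G_\xi$ for a compactly supported positive measure $\xi$ of mass $h_1$.

**(A4) Loewner's theorem** [Bh97, Chapter V]. A real function $f$ on $(0,\infty)$ is operator monotone if and only if it continues analytically to $\mathbb C^+$ with $\operatorname{Im}f\ge0$. Equivalently,

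$$
f(x)=f(1)+\beta\Bigl(1-\frac1x\Bigr)+\int_{[0,\infty)}\frac{x-1}{(1+y)(1+yx)}\,m(dy),
$$

where $\beta\ge0$ and $m$ is a positive measure with $\int(1+y)^{-2}m(dy)<\infty$.
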